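\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\teps}{\widetilde{\varepsilon}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\Vr}{V^{\mathrm{rad}}}
\newcommand{\Vv}{V^{\mathrm{var}}}
\DeclareMathOperator{\di}{div}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp limits on the uniformity of the Kelvin force of planar dipoles in a moving disc}
\author{Claude}
\date{Autonomous unpublished manuscript}
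\maketitle

\noindent\textbf{Abstract}\quad
Antil, Nochetto and Venegas approximate a prescribed Kelvin force in a moving subdomain by optimizing the intensities of $n$ dipoles. We determine how small their tracking cost can be for large $n$, in the plane, for a moving disc and a spatially constant force, when the cost of control tends to zero. The main tool is a square-root law with a sharp constant. For sufficiently accurate configurations, it reduces the non-convex problem at a fixed time to an eigenvalue problem. With unrestricted intensities, we find the exact exponential rate of their ring of radial dipoles along any trajectory inside the ring. If a disc of radius $r$ passes through the center at bounded speed, no $n$ exterior dipoles within distance $R$ of the center achieve a cost below $c\,n^{1/2}(r/R)^n$, even if they move and rotate. Fixed collinear dipoles attain this order on a straight path to the center. With a fixed bound on the intensities, the cost of the radial ring decays only like $n^{-4}$, and we compute the constant.

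\medskip
\noindent\textbf{AMS subject classification}\quad 49J20, 41A20, 41A25, 30E10, 78A30.

\section{Introduction}

A cloud of magnetic nanoparticles can be displaced without contact by magnets placed around it. This is the basis of magnetic drug targeting \cite{BB17,KS11}, and the same mechanism serves to cancel gravity in laboratory fluids \cite{NCBP11}. Up to a material constant, the force on a linearly magnetizable particle is the Kelvin force $\bF=\nabla|\bH|^2$, where the magnetic field $\bH$ is curl and divergence free. Both applications call for a force that is the same at all points of a region. A nonzero force of this kind does not exist, because
\begin{equation}\label{eq:earnshaw}
\di\bF=2|\nabla\bH|^2
\end{equation}
vanishes on an open set only if $\bH$ is locally constant there.

Antil, Nochetto and Venegas \cite{ANV1} therefore look for the best approximation. They generate $\bH$ by $n$ dipoles with fixed positions and directions, and minimize
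\begin{equation}\label{eq:J}
\calJ(\balpha)=\frac12\int_0^T\big\|\nabla|\bH|^2-f\big\|_{\rL^2(D_t)}^2\,dt+\frac\lambda2\int_0^T|d_t\balpha|^2\,dt
\end{equation}
over intensities $\balpha$ subject to box constraints. Here $f$ is the desired force and $D_t$ is the moving target. They prove existence of minimizers and convergence of a time discretization, and they compute nearly constant forces in a moving disc with a planar ring of eight radial dipoles. In \cite{ANV2} they also control directions and positions. The size of the minimum is assessed by computation, which leaves a basic question: how uniform can the force of $n$ dipoles be, and how far is the radial ring from that limit?

We study this question in the plane, for a disc of radius $r$ with a Lipschitz trajectory and a nonzero force that is constant in space. Let $R$ be the radius of the ring, and let $\calJ_*$ be the infimum of \eqref{eq:J} when $\lambda$ and the box may also be chosen freely. For large $n$ we prove the following.
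\begin{center}
\begin{tabular}{lll}
$n$ dipoles & trajectory & $\calJ_*$\\ \hline
radial, on the ring & any & $e^{-n\gamma_*+o(n)}$\\
crossed pairs, on the ring & any & $\asymp n^{3/2}(r/R)^{n/2}$\\
variable directions, on the ring & any & $\asymp n^{3/2}(r/R)^{n}$\\
arbitrary, on or inside the ring & through the center & $\ge c\,n^{1/2}(r/R)^{n}$\\
fixed and collinear & straight to the center & $\asymp n^{1/2}(r/R)^{n}$
\end{tabular}
\end{center}
The dipoles always lie outside the domain in which the disc moves. In the last row the speed is constant and the force is parallel to the path. The exponent $\gamma_*$ is given by an explicit series. For the first example of \cite{ANV1}, it shows that the radial ring needs asymptotically more than three times as many dipoles as crossed pairs, and at least about seven times as many as the optimal device. These exponential rates require exponentially large intensities. If the box is kept fixed, the cost of the radial ring is asymptotic to an explicit multiple of $n^{-4}$.

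The entries of the table all come from Theorem~\ref{thm:sqrt}. Under a smallness condition, it states that the least relative error $\delta$ of the force and the least relative inhomogeneity $\eps$ of the field satisfy $\delta^2\sim\sqrt2\,\eps$. Thus a digit of accuracy in the force costs twice as many dipoles as a digit in the field.

Several ingredients are known. Quettier et al.\ \cite{QFMCB05} prove that an exactly uniform force is impossible, and they relate its inhomogeneity to the size of the region and the field strength in axial symmetry; see also \cite{NCBP11}. The superposition of a strong homogeneous field and a weak quadrupole, which underlies our upper bounds, is used in \cite{BB17,LM09}. Rings of dipoles producing homogeneous fields go back to Halbach \cite{H80}; see \cite{RB25} for recent designs. Linear approximation by exterior sources is analyzed in the literature on the method of fundamental solutions, where the aliasing error for concentric circles is classical \cite{BaBe08,KO88}. We also borrow from approximation theory the use of Blaschke products for prescribed poles \cite{W69}, and the principle that a critical value of a Green function governs approximation on disconnected sets \cite{F78,W69}. To our knowledge, no lower bound for the error of the Kelvin force in terms of the number of sources was available, nor was the rate for an off-center disc in a radial ring.

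In Section~\ref{s:min} we reduce \eqref{eq:J} to a problem at a fixed time and prove the square-root law. Section~\ref{s:conf} applies it to dipoles with variable directions, with fixed directions, and on the radial ring. Section~\ref{s:mov} returns to the two time dependent problems of \cite{ANV1}. In Section~\ref{s:num} we evaluate the rates for the data used there.

\section{Minimization and uniform forces}\label{s:min}

We identify $\R^2$ with $\C$. Let $\Omega$ be a domain with $\overline\Omega\subset B(0,R)$. The target is $D_t=B(z_0(t),r)$, where $z_0$ is Lipschitz and $\overline{D_t}\subset\Omega$ for all $t\in[0,T]$. The desired force $f:[0,T]\to\C\setminus\{0\}$ is continuous. We write $X\asymp Y$ if $cY\le X\le CY$ for positive constants $c,C$, which never depend on the number of dipoles.

Dipoles with positions $z_j\notin\overline\Omega$, unit directions $d_j$ and real intensities $\alpha_j$ generate the field $\bH=\overline h$ of \cite{ANV1}, where
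\begin{equation}\label{eq:h}
h(z)=\sum_{j=1}^n\frac{\alpha_jd_j}{(z-z_j)^2},\qquad \nabla|\bH|^2=2h\,\overline{h'} .
\end{equation}
We describe a configuration by the real vector space $V$ of the functions $h$ that it can produce. No nonzero element of $V$ is constant. Two configurations with $z_j=Re^{2\pi ij/n}$ play a special role:
\begin{itemize}
\item the \emph{radial ring} $\Vr_n$ of \cite{ANV1}, where $d_j=z_j/R$;
\item the ring $\Vv_n$ with \emph{variable directions}, where $\alpha_jd_j\in\C$ is arbitrary.
\end{itemize}
For even $n$, the space $\Vv_{n/2}$ is also produced by $n$ fixed dipoles, two orthogonal ones at each position. We refer to this as \emph{crossed pairs}.

\subsection{Reduction to a fixed time}

For a disc $D$ and a constant $f\ne0$, the least relative error of the force is
\[
\delta(V,D,f):=\inf_{h\in V}\frac{\|2h\overline{h'}-f\|_{\rL^2(D)}}{\|f\|_{\rL^2(D)}} .
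\]

\begin{lemma}[pointwise minimization]\label{lem:point}
Let $\mathcal K\subset\R^N$ be convex, $u_0\in\mathcal K$, and let $g:[0,T]\times\mathcal K\to[0,\infty)$ be continuous. The infimum of $\int_0^Tg(t,u(t))\,dt$ over Lipschitz maps $u:[0,T]\to\mathcal K$ with $u(0)=u_0$ equals $\int_0^T\inf_{\mathcal K}g(t,\cdot)\,dt$.
\end{lemma}

\begin{proof}
The last integral is clearly a lower bound. If $\{u_k\}$ is dense in $\mathcal K$, then $\int_0^T\min_{k\le m}g(t,u_k)\,dt$ decreases to it as $m\to\infty$. For fixed $m$, uniform continuity shows that this value is approached by step functions with values in $\{u_1,\dots,u_m\}$. Joining $u_0$ and the successive steps by short linear ramps changes the integral arbitrarily little.
\end{proof}

In \cite{ANV1}, $\calJ$ is minimized over $\balpha\in\mathrm H^1(0,T)$ with $\balpha(0)=\balpha_0$ and values in a box. Let $\calJ_*(V)$ be the infimum of this minimum over all $\lambda>0$ and all boxes containing $\balpha_0$. Lemma~\ref{lem:point} with $\mathcal K=\R^n$ gives
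\begin{equation}\label{eq:Jstar}
\calJ_*(V)=\frac{\pi r^2}{2}\int_0^T|f(t)|^2\,\delta(V,D_t,f(t))^2\,dt .
\end{equation}
The lemma gives the same formula when the angles of the dipoles are additional controls. A lower bound for $\calJ_*$ thus holds for every choice of the parameters, and an upper bound is approached for small $\lambda$ and a large box.

\subsection{Rigidity of nearly uniform forces}

Fix $D=B(z_0,r)$. We regard $h$ as a function of $\zeta=(z-z_0)/r$, divide it by $(r|f|)^{1/2}$, and replace $f$ by $f/|f|$. Until the end of Section~\ref{s:var}, primes denote derivatives in $\zeta$. With $\|g\|^2:=\pi^{-1}\int_{|\zeta|<1}|g|^2$ we obtain
\[
\delta=\inf_{h\in V}e(h),\qquad e(h):=\|2\overline h h'-\overline f\|,\qquad |f|=1 .
\]
We write $\zeta_j=(z_j-z_0)/r$ and $h=\sum_{k\ge0}a_k\zeta^k$, so that $\|h'\|^2=\sum_kk|a_k|^2$. We also set
\[
S:=\sum_{k\ge1}|a_k|^2,\qquad s_j:=\sum_{l\ge0}\overline{a_l}\,a_{l+j}.
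\]
The next lemma shows that a force with error $e$ comes from a field that is affine up to a relative error $e^2$.

\begin{lemma}[rigidity]\label{lem:rigid}
Let $h$ be holomorphic near the closed unit disc and $e=e(h)$. Then
\begin{equation}\label{eq:bessel}
e^2\ge2S^2+|2s_1-\overline f|^2+4\sum_{j\ge2}j|s_j|^2 .
\end{equation}
If $e\le1/20$, then moreover
\begin{gather}
2|a_0a_1|\ge1-\tfrac52e,\qquad \sqrt8\,|a_0|^2e\ge(1-\tfrac52e)^2,\label{eq:bias}\\
S^{1/2}\le2e|a_0|,\qquad |a_j|\le4e^2|a_0|\quad(j\ge2).\label{eq:affine}
\end{gather}
\end{lemma}

\begin{proof}
The functions $\sqrt2\,\overline\zeta$ and $\sqrt j\,\zeta^{j-1}$, $j\ge1$, are orthonormal. The inner product of $2\overline hh'-\overline f$ with the first one is
\[
2\sqrt2\sum_{k\ge1}\frac k{k+1}|a_k|^2\ge\sqrt2\,S .
\]
The other inner products are $2s_1-\overline f$ for $j=1$ and $2\sqrt j\,s_j$ for $j\ge2$. Hence \eqref{eq:bessel} follows from Bessel's inequality.

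In particular $|s_j-\overline{a_0}a_j|\le S\le e/\sqrt2$. This gives $2|a_0a_1|\ge1-(1+\sqrt2)e$, and $|a_0a_j|\le3e/\sqrt8$ for $j\ge2$. Since $|a_1|^2\le e/\sqrt2$, we obtain \eqref{eq:bias}, and therefore $|a_0|^{-2}\le3.7e$. Multiplying the bounds for $S$ and $|a_0a_j|$ by this inequality yields \eqref{eq:affine}.
\end{proof}

We also need an inverse estimate for rational functions.

\begin{lemma}[inverse estimate]\label{lem:inv}
Let $g=Q/\prod_{j=1}^m(\zeta-\zeta_j)=\sum_kg_k\zeta^k$, where $Q$ is a polynomial of degree at most $m$ and $|\zeta_j|\ge\kappa>1$. Then, with $C=C(\kappa)$,
\[
\Big(\sum_k|g_k|\Big)^2\le Cm\sum_k|g_k|^2,\qquad\sum_k(k+2)^3|g_k|^2\le Cm^3\sum_k|g_k|^2 .
\]
\end{lemma}

\begin{proof}
Assume $\sum|g_k|^2=1$. The function $b=\prod_j(\overline{\zeta_j}\zeta-1)/(\zeta-\zeta_j)$ has modulus one on the unit circle, and $|b|\le C^m$ on $|\zeta|=\sqrt\kappa$. The quotient $g/b$ is holomorphic for $|\zeta|\ge1$, including infinity, so its quadratic means do not increase with the radius. Hence $\sum\kappa^k|g_k|^2\le C^{2m}$. It follows that $|g_k|^2\le\kappa^{-k/2}$ for $k\ge k_0m$, with $k_0=k_0(\kappa)$. Split both sums at $k_0m$, and use the Cauchy--Schwarz inequality in the first one.
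\end{proof}

If $h$ is a field with at most $n$ positions, all satisfying $|\zeta_j|\ge\kappa$, the lemma applies to $h-a_0$ with $m\le2n$ and gives
\begin{equation}\label{eq:inv}
\sum_{k\ge1}|a_k|\le C\sqrt{nS}\le C\sqrt n\,\|h'\| .
\end{equation}

\subsection{The square-root law}

The following numbers measure how well $V$ reproduces a constant field and a linear field:
\[
\eps:=\min_{h\in V,\ |h(0)|=1}\|h'\|,\qquad
\teps:=\max_{b\in\C,\ |b|=1}\ \min_{v\in V}\big(|v(0)|+\|v'-b\|\big).
\]
We assume that some $h\in V$ has $h(0)\neq0$, so that $0<\eps<\infty$.

\begin{theorem}[square-root law]\label{thm:sqrt}
Let $V$ have at most $n$ positions, with $|\zeta_j|\ge\kappa>1$. There exist $\omega_0,C>0$, depending only on $\kappa$, with the following property. If
\[
\omega:=\sqrt{n\eps}+\teps/\sqrt\eps\le\omega_0,
\]
then for every $f\neq0$
\[
(1-C\omega)\sqrt2\,\eps\le\delta(V,D,f)^2\le(1+C\omega)\sqrt2\,\eps .
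\]
\end{theorem}

\begin{proof}
Both bounds come from the identity
\begin{equation}\label{eq:amgm}
\min_{M>0}\Big(\frac1{8M^4}+4M^4\eps^2\Big)=\sqrt2\,\eps,
\end{equation}
where the minimum is attained at $M^4=(\sqrt{32}\,\eps)^{-1}$.
\begin{enumerate}[1.-]
\item \textit{Upper bound:}
Take this value of $M$, so that $M^{-2}\asymp M^2\eps\asymp\sqrt\eps$. Let $h_0$ attain the minimum defining $\eps$, and put $\xi=h_0(0)$ and $b=\overline f\xi/(2M)$. Choose $v\in V$ with
\[
|v(0)|+\|v'-b\|\le\teps|b|\le C\omega M\eps .
\]
Let $h=Mh_0+v$ and write $h=M\xi+b\zeta+u$. Then
\[
|u(0)|\le C\omega M\eps,\qquad\|u'\|\le(1+C\omega)M\eps,\qquad\|u\|\le CM\eps .
\]
Since $\|h'\|\le CM\sqrt\eps$, estimate \eqref{eq:inv} gives $|h-M\xi|\le C\omega M$ on the unit disc. Now
\[
2\overline hh'-\overline f=2|b|^2\overline\zeta+2M\overline\xi u'+2b\overline u+2\overline{(h-M\xi)}\,u' .
\]
The first two terms are orthogonal, and the squared norm of their sum is at most $(8M^4)^{-1}+4(1+C\omega)M^4\eps^2$. The last two have norm at most $C\eps+C\omega M^2\eps\le C\omega\sqrt\eps$. Hence $e(h)^2\le(1+C\omega)\sqrt2\,\eps$.

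\item \textit{The field cannot be affine:}
For the lower bound it suffices to consider $h\in V$ with $e=e(h)\le2\sqrt\eps$. Then $e\le2\omega\le1/20$ if $\omega_0$ is small. Let $\mathcal N^2=\sum_{j\ge2}j|a_j|^2$, and choose $v\in V$ with $|v(0)|+\|v'-a_1\|\le\teps|a_1|$. The definition of $\eps$, applied to $h-v$, gives
\[
\mathcal N+\teps|a_1|\ge\eps\big(|a_0|-\teps|a_1|\big).
\]
By \eqref{eq:affine}, $\teps|a_1|\le4\teps\sqrt\eps\,|a_0|\le4\omega\eps|a_0|$. Therefore $\mathcal N\ge(1-C\omega)\eps|a_0|$.

\item \textit{Lower bound:}
Estimates \eqref{eq:inv} and \eqref{eq:affine} give $\sum_{l\ge1}|a_l|\le C\omega|a_0|$. Since $\sum_{j\ge2}j|a_{l+j}|^2\le\mathcal N^2$ for each $l$, Minkowski's inequality yields
\[
\Big(\sum_{j\ge2}j|s_j|^2\Big)^{1/2}\ge\Big(|a_0|-\sum_{l\ge1}|a_l|\Big)\mathcal N\ge(1-C\omega)|a_0|^2\eps .
\]
Moreover $S\ge|a_1|^2\ge(1-C\omega)/(4|a_0|^2)$ by \eqref{eq:bias}. Inserting both estimates in \eqref{eq:bessel}, we arrive at
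\[
e^2\ge(1-C\omega)\Big(\frac1{8|a_0|^4}+4|a_0|^4\eps^2\Big).
\]
\end{enumerate}
The assertion follows from \eqref{eq:amgm}.
\end{proof}

\begin{remark}[global minimization]
In a basis of $V$, the number $\eps^{-2}$ is the largest eigenvalue of the quadratic form $|h(0)|^2$ relative to $\|h'\|^2$, and $v$ solves a convex problem. When $\omega$ is small, Step 1 therefore solves the unconstrained non-convex problem at a fixed time globally, up to a factor $1+C\omega$, without an initial guess.
\end{remark}

\section{Dipole configurations}\label{s:conf}

\subsection{Variable directions}\label{s:var}

We first allow all directions. This gives a lower bound for every device with the same positions.

\begin{theorem}[arbitrary positions]\label{thm:var}
Let $1<\kappa\le|z_j-z_0|/r\le K$ for $j=1,\dots,n$, and set
\[
P:=\prod_{j=1}^n\frac r{|z_j-z_0|}.
\]
There exist $c_0,c,C>0$, depending only on $\kappa$, such that the following holds if $n^4K^2P\le c_0$.
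\begin{enumerate}[(i)]
\item Every configuration $V$ with these positions satisfies $\delta(V,D,f)^2\ge c\,n^{3/2}P$.
\item If the positions are distinct and the directions are variable, then $\delta(V,D,f)^2\le Cn^{3/2}P$.
\item If the positions are distinct and $z_0,z_1,\dots,z_n,f$ are real, the bound in (ii) holds with the fixed directions $d_j=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Rotating repeated copies of a position about $z_0$ preserves $P$ and enlarges the space with variable directions. For (i) and (ii) we may thus assume that the positions are distinct and the directions variable. Then $V$ consists of the derivatives of the rational functions that are bounded at infinity and have at most simple poles, located at the $\zeta_j$. Define
\[
B(\zeta):=\prod_{j=1}^n\frac{\zeta-1/\overline{\zeta_j}}{\zeta-\zeta_j}=P\sum_{k\ge0}B_k\zeta^k .
\]
We have $|B|=P$ on the unit circle, so $\sum|B_k|^2=1$. Also $B(0)=P^2$, and $B=1+s/\zeta+O(\zeta^{-2})$ at infinity, with $|s|\le nK$.
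\begin{enumerate}[1.-]
\item \textit{Upper bounds for $\eps$ and $\teps$:}
The functions
\[
\Phi_1=\zeta-\zeta B,\qquad\Phi_2=\zeta^2-(\zeta^2-s\zeta)B
\]
are bounded at infinity. Lemma~\ref{lem:inv} gives $\|(\zeta B)''\|+\|(\zeta^2B)''\|\le Cn^{3/2}P$. Using $h=\Phi_1'/(1-P^2)$ and $v=b\,\Phi_2'/2$, we find
\[
\eps\le Cn^{3/2}P,\qquad\teps\le CKn^{5/2}P .
\]

\item \textit{Lower bound for $\eps$:}
Let $h=\Phi'\in V$ with $\Phi(0)=0$. The function $(\Phi-a_0\zeta)/(\zeta B)$ is holomorphic for $|\zeta|\ge1$ and equals $-a_0$ at infinity. On the unit circle, $1/(\zeta B)=\overline{\zeta B}/P^2$. Taking the mean over that circle gives
\[
-Pa_0=\sum_{k\ge1}\frac{a_k\overline{B_k}}{k+1},\qquad\text{whence}\qquad
P|a_0|\le\|h'\|\Big(\sum_{k\ge1}\frac{|B_k|^2}{k^3}\Big)^{1/2}.
\]
The Blaschke product $B/P$ has $n$ zeros of modulus at most $1/\kappa$. Hence $|B/P|\le\tau^n$ on $|\zeta|=1/2$, where $\tau=(\kappa+2)/(2\kappa+1)<1$, and so $\sum4^{-k}|B_k|^2\le\tau^{2n}$. Define $\mu>0$ by $4^\mu=1/\tau$. Then $\sum_{k\le\mu n}|B_k|^2\le\tau^n$, and
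\[
\sum_{k\ge1}k^{-3}|B_k|^2\le\tau^n+(\mu n)^{-3}\le Cn^{-3}.
\]
Thus $\eps\ge c\,n^{3/2}P$.

\item \textit{Proof of (i) and (ii):}
Steps 1 and 2 give $\omega\le CKn^{7/4}\sqrt P\le C\sqrt{c_0}$, so Theorem~\ref{thm:sqrt} applies if $c_0$ is small.

\item \textit{Proof of (iii):}
The complex vector space $V$ is now invariant under the reflection $h(\zeta)\mapsto\overline{h(\overline\zeta)}$. In Step 1 of the proof of Theorem~\ref{thm:sqrt} we may take $\xi=1$, so that $b$ is real. By convexity, we may replace $h_0$ and $v$ by their averages with their reflections. The resulting field is real on the real axis, so all its moments $\alpha_jd_j$ are real.\qedhere
\end{enumerate}
\end{proof}

\subsection{Fixed directions}

For fixed distinct positions and $r\to0$, the hypothesis of Theorem~\ref{thm:var} holds as soon as there are three positions. Thus $n\ge6$ dipoles give $\delta^2\asymp r^n$ with variable directions, and $\delta^2\asymp r^{n/2}$ as crossed pairs. At almost every center, no choice of fixed directions has a better order than crossed pairs.

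\begin{theorem}[loss of half the order]\label{thm:half}
Let $V$ be generated by $2m$ dipoles with fixed positions and directions, $m\ge2$. For almost every $z_0\in\Omega$ there exists $c>0$ such that $\delta(V,B(z_0,r),f)^2\ge c\,r^m$ for all small $r$ and all $f\ne0$.
\end{theorem}

\begin{proof}
Derivatives are now taken in $z$. We use the Wronskian criterion in the following form. If the values of a rational map span a complex space of dimension $k$, then its derivatives of orders $0,\dots,k-1$ form a basis of that space at all but finitely many points.

Let $h_1,\dots,h_N$ be a real basis of $V$, so $N\le2m$. Put $F=(h_1',\dots,h_N')$ and $\widetilde F(w)=\overline{F(\overline w)}$, and let $U\subset\C^N$ be the span of the values of $F$. No nonzero real vector annihilates $U$. Hence $U+\overline U=\C^N$ and $\dim U\ge N/2$.

Let $O(z)$ be the span of $F^{(k)}(z)$, $0\le k<m$. Apply the criterion to $F$ in $U$, and in $\C^N/\overline U$, which has dimension at most $m$. We obtain a point $z$ with $\dim O(z)\ge N/2$ and $O(z)+\overline U=\C^N$. Next apply it to $\widetilde F$ in $\C^N/O(z)$, which also has dimension at most $m$. We find $w$ such that the vectors $F^{(k)}(z)$, $\widetilde F^{(k)}(w)$, $0\le k<m$, span $\C^N$.

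Some $N\times N$ minor of these vectors is therefore a nonzero rational function of $(z,w)$. Such a function is nonzero at $(z_0,\overline{z_0})$ for almost every $z_0$. At these points, $h\in V$ is determined by $h'(z_0),\dots,h^{(m)}(z_0)$. Consequently $|a_0|\le C\max_{1\le k\le m}r^{-k}|a_k|$, with $C$ independent of $r$. If $e(h)\le1/20$ and $r\le1$, Lemma~\ref{lem:rigid} gives $a_0\neq0$ and
\[
1\le C\max\{2e(h)/r,\ 4e(h)^2/r^m\}.
\]
Since $m\ge2$, this implies $e(h)^2\ge c\,r^m$.
\end{proof}

\subsection{The radial ring}\label{s:rad}

Since $\delta$ is invariant under dilations, we take $R=1$ in this subsection. After a rotation, the target is $D=B(a,r)$ with $a\ge0$ and $\rho:=a+r<1$. The positions are the zeros of
\[
\Pi(z):=1-\sigma z^n,\qquad|\sigma|=1 .
\]
All estimates will be uniform in $\sigma$. The map $w=(z-p)/(1-pz)$ sends $D$ onto $\{|w|<q\}$ if
\[
p=\frac{2a}{1+a^2-r^2+\sqrt{(1+a^2-r^2)^2-4a^2}},\qquad q=\frac{\rho-p}{1-p\rho}.
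\]
It sends $[\rho,1/\rho]$ onto $[q,1/q]$. For $q\le|w|\le1/q$ define
\begin{equation}\label{eq:g}
g(w):=\frac12\log\frac{|w|}q-\log|1+pw|-\sum_{k\ge1}\frac{(-p)^k}k\,\frac{q^{2k}}{1+q^{2k}}\re(w^k+w^{-k}),
\end{equation}
and let
\begin{equation}\label{eq:gamma}
\gamma(a,r):=\max_{w\in[q,1/q]}g(w).
\end{equation}
The $k$th term of the series is bounded by $2(pq)^k/k$. In particular, $\gamma$ is continuous.

\begin{theorem}[exact rate of the radial ring]\label{thm:rad}
Fix $a\ge0$ and $r>0$ with $a+r<1$, and let $\gamma=\gamma(a,r)$. As $n\to\infty$,
\[
c\,n^{-3}e^{-n\gamma}\le\delta(\Vr_n,B(z_0,r),f)^2\le e^{-n\gamma+o(n)},
\]
uniformly for $|z_0|=a$ and $f\ne0$.
\end{theorem}

The rate is governed by a reflection symmetry. We write
\[
F^\#(z):=\overline{F(1/\overline z)},\qquad F^*:=z^nF^\#,\qquad D^\#:=\{1/\overline z:z\in D\}.
\]
A field of the radial ring has the primitive $\frac12\sum_j\alpha_j(z_j+z)/(z_j-z)$. By partial fractions, $\Vr_n$ is therefore the set of derivatives of the functions
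\begin{equation}\label{eq:sym}
\Phi=Q/\Pi,\qquad\deg Q\le n,\qquad\Phi^\#=-\Phi .
\end{equation}
Prescribing $\Phi$ on $D$ thus prescribes it on $D^\#$ as well.

Let $G(z)=g(w(z))$ on $\mathcal A:=\C\setminus(D\cup D^\#)$. It is harmonic in the interior of $\mathcal A$. On $|w|=q$ the series in \eqref{eq:g} cancels the second logarithm. The series is also invariant under $w\mapsto1/\overline w$. Since $z=(w+p)/(1+pw)$, it follows that
\begin{equation}\label{eq:G}
G=0\ \text{ on }\partial D,\qquad G(z)=G(1/\overline z)+\log|z| .
\end{equation}
In particular $\gamma=\max_{[\rho,1/\rho]}G\ge G(1/\rho)=\log(1/\rho)>0$.

\begin{lemma}[growth of symmetric polynomials]\label{lem:BW}\
\begin{enumerate}[(i)]
\item If $\deg Q\le n$ and $|Q^*|=|Q|$ on $\C$, then $|Q|\le e^{nG}\max_{\overline D}|Q|$ on $\mathcal A$.
\item There exist polynomials $W_k$ of degree at most $4k$, nonnegative on $\R$, such that
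\[
|W_k(z)|=|z|^{4k}|W_k(1/\overline z)|,\qquad\max_{\overline D}|W_k|=1,
\]
and $W_k\ge e^{4kG-o(k)}$ uniformly on compact subsets of $(\rho,1/\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $\log|Q|-nG$ is subharmonic in the interior of $\mathcal A$. By \eqref{eq:G} it is invariant under $z\mapsto1/\overline z$, which also extends it to infinity when $0\in\mathcal A$. It is bounded by $\log\max_{\overline D}|Q|$ on $\partial D$, and hence on $\partial D^\#$. The maximum principle gives the claim.

(ii) By \eqref{eq:G}, the radial derivative of $G$ on the unit circle is $1/2$. Thus the minimum of $G$ over $\{|z|\le1\}\setminus D$ is attained on $\partial D$, and $G\ge0$ on this set. Extended by zero to $D$, the function $G$ is therefore subharmonic in the unit disc. Its Riesz measure is carried by $\partial D$, is symmetric about $\R$, and has mass $1/2$. Call it $\nu/2$. The function
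\[
G(z)-\frac12\int\log|(z-t)(1-\overline tz)|\,d\nu(t)
\]
is harmonic near the closed unit disc and invariant under $z\mapsto1/\overline z$. It is hence equal to a constant $c_1$.

Choose $t_1,\dots,t_k\in\partial D$, depending on $k$, whose empirical measures converge weakly to $\nu$, and put
\[
\widetilde W_k(z)=\prod_{i=1}^k(z-t_i)(z-\overline{t_i})(1-t_iz)(1-\overline{t_i}z).
\]
Then $(4k)^{-1}\log\widetilde W_k\to G-c_1$ locally uniformly on $(\rho,1/\rho)$. The kernel is upper semicontinuous in $(z,t)$. Along any convergent sequence of points of $\overline D$, the upper limit of $(4k)^{-1}\log|\widetilde W_k|$ is therefore at most $-c_1$; this is the principle of descent \cite[Section I.6]{ST97}. By compactness, $\max_{\overline D}|\widetilde W_k|\le e^{-4kc_1+o(k)}$. Dividing $\widetilde W_k$ by this maximum gives $W_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rad}]
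Constants may depend on $a$ and $r$. We use Bernstein's inequality $\max_{\overline D}|E'|\le r^{-1}\deg E\,\max_{\overline D}|E|$ for polynomials $E$, and the identity $\Pi^*=-\overline\sigma\Pi$.
\begin{enumerate}[1.-]
\item \textit{Two incompatible approximations:}
Let $h=\Phi'$ attain the minimum defining $\eps$, with $\Phi=Q/\Pi$ as in \eqref{eq:sym}. Then $|h(a)|=1$ and $Q^*=\overline\sigma Q$. For $\ell(z)=\Phi(a)+h(a)(z-a)$ we have
\[
|\Phi-\ell|\le r\sum_{k\ge1}\frac{|a_k|}{k+1}\le C\eps\qquad\text{on }\overline D .
\]
Put
\[
E:=Q-\ell\,\Pi,\qquad\widetilde E:=\sigma E^*=Q+\ell^\#\Pi .
\]
Bernstein's inequality gives $|E^{(i)}|\le Cn^i\eps$ on $\overline D$ for $0\le i\le6$.

The difference $\widetilde E-E=(\ell+\ell^\#)\Pi$ contains only the powers $z^k$ with $k\in\{-1,0,1,n-1,n,n+1\}$. With $\vartheta=z\,d/dz$, define
\[
L_0:=\vartheta(\vartheta+1)(\vartheta-n+1)(\vartheta-n)(\vartheta-n-1),\qquad L:=(\vartheta-1)L_0 .
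\]
For $n\ge3$ we obtain
\begin{equation}\label{eq:jump}
L_0(\widetilde E-E)=-2n(n-1)(n-2)\,h(a)\,z,\qquad LE=LQ .
\end{equation}

\item \textit{Lower bound for $\eps$:}
The operator $L$ multiplies $z^k$ by $(k^3-k)\big((k-n)^3-(k-n)\big)$, which is unchanged when $k$ is replaced by $n-k$. Hence $(LQ)^*=\overline\sigma LQ$. Since $|LQ|=|LE|\le Cn^6\eps$ on $\overline D$, Lemma~\ref{lem:BW}(i) yields
\[
|LQ|\le Cn^6\eps\,e^{n\gamma}\qquad\text{on }[\rho,1/\rho].
\]
We integrate $(z^{-1}L_0E)'=z^{-2}LQ$ over this interval and use $|L_0E(\rho)|\le Cn^5\eps$. This gives $|L_0E(1/\rho)|\le Cn^6\eps\,e^{n\gamma}$.

On the other hand, $\widetilde E(x)=\sigma x^n\overline{E(1/x)}$ for real $x$. Therefore
\[
|L_0\widetilde E(1/\rho)|\le Cn^5\eps\,\rho^{-n}\le Cn^5\eps\,e^{n\gamma}.
\]
Evaluating \eqref{eq:jump} at $1/\rho$, we conclude that $\eps\ge c\,n^{-3}e^{-n\gamma}$.

\item \textit{A polynomial step:}
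Let $k=\lfloor(n-5)/4\rfloor$ and $W=W_k$. Since $W\ge0$ on $\R$, there exists $x_0\in(0,\rho)$ with $\int_0^\rho x(x-x_0)W\,dx=0$. Lemma~\ref{lem:BW}(ii) and the continuity of $G$ give
\[
I:=\int_\rho^{1/\rho}x(x-x_0)W\,dx\ge\int_\rho^{1/\rho}x(x-\rho)W\,dx\ge e^{n\gamma-o(n)} .
\]
The polynomial
\[
X(z):=\frac1I\int_0^zt(t-x_0)W(t)\,dt
\]
has degree at most $n-2$ and is divisible by $z^2$. It satisfies $X(\rho)=0$ and $X(1/\rho)=1$. Integrating from $\rho$ shows that $|X|\le C/I$ on $\overline D$.

For a finite $z\in D^\#$, integrate from $1/\rho$ to $|z|$ along the real axis, and then to $z$ along the shorter arc of $|t|=|z|$. The image of this path under $t\mapsto1/\overline t$ lies in $\overline D$, because $a\ge0$. Hence $|W(t)|\le|t|^{4k}\le|z|^{4k}$ on the path, and $|X(z)-1|\le C|z|^n/I$. Equivalently, $|X^*-z^n|\le C/I$ on $\overline D$.

\item \textit{A rational step:}
The polynomial $Z:=X+\sigma(X^*-z^n)$ has degree at most $n$, is divisible by $z^2$, and is bounded by $C/I$ on $\overline D$. It follows that $|Z/z^2|\le Cn^2/I$ on $\overline D$. This is immediate if $0\notin\overline D$, and otherwise follows from Taylor's formula and Bernstein's inequality.

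Let $Y:=Z/\Pi$. From $Z^*=X^*+\overline\sigma(X-1)$ we obtain
\[
Y^\#=\frac{1-X-\sigma X^*}{\Pi}=1-Y .
\]
Given a polynomial $\psi$ of degree at most two, define
\[
\Phi:=\psi Y^\#-\psi^\#Y=\psi-(\psi+\psi^\#)Y .
\]
Then $\Phi^\#=-\Phi$. The function $\Phi$ is regular at $0$, and hence at infinity, so it has the form \eqref{eq:sym}. Moreover
\[
\Phi-\psi=-z^2(\psi+\psi^\#)\,\frac{Z/z^2}{\Pi},
\]
and $|\Pi|\ge1-\rho$ on $\overline D$. By Bernstein's inequality, $\|\Phi-\psi\|_{C^2(\overline D)}\le e^{-n\gamma+o(n)}$, uniformly for $\psi$ with bounded coefficients.

\item \textit{Conclusion:}
The choices $\psi=z$ and $\psi=b(z-a)^2/(2r)$ with $|b|=1$ give $\eps+\teps\le e^{-n\gamma+o(n)}$. Together with Step 2, this implies $\omega\le e^{-n\gamma/2+o(n)}\to0$. Theorem~\ref{thm:sqrt} applies with $\kappa=(1-a)/r$.\qedhere
\end{enumerate}
\end{proof}

For the ring of radius $R$ and $\xi_j=e^{2\pi ij/n}$, expanding \eqref{eq:h} gives
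\begin{equation}\label{eq:dft}
h(z)=R^{-2}\sum_{k\ge1}k\,\widehat\alpha_k\,(z/R)^{k-1},\qquad\widehat\alpha_k:=\sum_{j=1}^n\alpha_j\xi_j^{-k}.
\end{equation}

\begin{remark}[centered and small targets]
Let $R=1$ and $a=0$. We have $|\widehat\alpha_k|=|\widehat\alpha_1|$ for $k\equiv\pm1\pmod n$, and all other coefficients can be made zero. Hence $\eps^2$ is the sum of $k^2(k-1)r^{2k-2}$ over these $k$, and Theorem~\ref{thm:sqrt} gives
\[
\delta^2\sim\sqrt{2(1+r^4)}\;n^{3/2}r^{n-2}.
\]
At the center, radial dipoles thus have the same rate $\gamma(0,r)=\log(1/r)$ as dipoles with variable directions. For fixed $a>0$ and $r\to0$, we have $p\to a$ and $q\sim r/(1-a^2)$, and the series in \eqref{eq:g} tends uniformly to zero. The remaining terms are maximal at $w=1/p$, so
\[
\gamma(a,r)=\frac12\log\frac{1-a^2}{4ar}+o(1).
\]
The factor $1/2$ agrees with Theorem~\ref{thm:half}.
\end{remark}

\section{Moving targets}\label{s:mov}

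\subsection{Problem 1: Unrestricted intensities}

We return to the setting at the beginning of Section~\ref{s:min}. Constants may depend on $\Omega,R,r,T,z_0$ and $f$.

\begin{theorem}[Problem 1: optimal cost]\label{thm:main}
The following statements hold as $n\to\infty$.
\begin{enumerate}[(i)]
\item $\calJ_*(\Vr_n)=e^{-n\gamma_*+o(n)}$, where $\gamma_*:=\min_{t\in[0,T]}\gamma(|z_0(t)|/R,\,r/R)$.
\item $\calJ_*(\Vv_n)\asymp n^{3/2}(r/R)^n$. For $n$ fixed dipoles in crossed pairs, $\calJ_*\asymp n^{3/2}(r/R)^{n/2}$.
\item Suppose that $z_0(t_0)=0$ for some $t_0$. Take any $n$ dipoles in $\overline{B(0,R)}\setminus\overline\Omega$, whose positions, directions and intensities may depend measurably on time. Then the first term of \eqref{eq:J} is at least $c\,n^{1/2}(r/R)^n$.
\item Suppose that $z_0(t)=-a(1-t/T)$ with $a>0$, and that $f$ is real. Then $n$ fixed dipoles with distinct positions in $[R-1/n,R]$ and directions $d_j=1$ satisfy $\calJ_*\asymp n^{1/2}(r/R)^n$.
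\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $s>0$. The times at which $\gamma(|z_0(t)|/R,r/R)<\gamma_*+s$ form a set of positive measure. On this set $e^{n(\gamma_*+s)}\delta^2\to\infty$ by Theorem~\ref{thm:rad}. Fatou's lemma and \eqref{eq:Jstar} give $\calJ_*\ge e^{-n(\gamma_*+s)}$ for large $n$.

Conversely, choose $r'>r$ so close to $r$ that $\gamma(|z_0(t)|/R,r'/R)>\gamma_*-s$ for all $t$. There are finitely many discs $D'=B(z_0(t_i),r')$ such that each $D_t$ lies in one of them. For that disc, $r\,\delta(V,D_t,f)\le r'\delta(V,D',f)$. Since Theorem~\ref{thm:rad} is uniform in $f$, we obtain $\calJ_*\le Ce^{-n(\gamma_*-s)}$.

(ii) The discs $D_t$ keep a positive distance from $\partial\Omega$. For all positions in $\overline{B(0,R)}\setminus\overline\Omega$ we may therefore use the same $\kappa>1$ and $K=2R/r$ in Theorem~\ref{thm:var}. Its hypothesis holds for large $n$, because $P\le\kappa^{-n}$. On the ring,
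\[
P=\frac{r^n}{|R^n-z_0(t)^n|}\asymp(r/R)^n
\]
uniformly in $t$, and the claim follows from \eqref{eq:Jstar}.

(iii) If $|t-t_0|\le1/n$, then $|z_j-z_0(t)|\le R+C/n$, so $P\ge c\,(r/R)^n$. Integrate the bound of Theorem~\ref{thm:var}(i) over these times.

(iv) Here $P\le r^n\big(R-1/n+a(1-t/T)\big)^{-n}$, whose integral over $[0,T]$ is at most $Cn^{-1}(r/R)^n$. Theorem~\ref{thm:var}(iii) gives the upper bound, and the lower bound is part (iii) above.
\end{proof}

\subsection{Problem 1: Bounded intensities}

By \eqref{eq:bias}, an exponentially small error needs an exponentially strong field. We now keep the box fixed.

\begin{theorem}[Problem 1: box constraints]\label{thm:box}
Fix $A>0$. Let $\calJ_{n,\lambda}$ be the minimum of \eqref{eq:J} for the radial ring, with $|\alpha_j|\le A$ and any admissible initial value. Then
\[
\lim_{n\to\infty}n^4\inf_{\lambda>0}\calJ_{n,\lambda}=\frac{\pi r^4R^8}{A^4}\int_0^T|f(t)|^4\,dt .
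\]
\end{theorem}

\begin{proof}
Let $m_n(t)$ be the minimum of $\|2\overline hh'-\overline{f(t)}\|^2_{\rL^2(D_t)}$ over the box. By Lemma~\ref{lem:point}, $\inf_\lambda\calJ_{n,\lambda}=\frac12\int_0^Tm_n\,dt$. By dominated convergence, it suffices to show that $n^4m_n$ is uniformly bounded and tends pointwise to $2\pi r^4R^8|f|^4/A^4$.
\begin{enumerate}[1.-]
\item \textit{Upper bound:}
Put $M=(n-1)A/(2R^2)$, $b=\overline f/(2M)$ and
\[
\alpha_j=\frac{R^2}n\re\big(2(M-bz_0)\xi_j+bR\,\xi_j^2\big).
\]
Then $|\alpha_j|\le A(1-1/n)+O(n^{-2})\le A$ for large $n$. By \eqref{eq:dft}, $h=M+b(z-z_0)$ up to terms with $k\ge n-2$, which are exponentially small in $C^1(\overline\Omega)$. The residual is therefore $2|b|^2\overline{(z-z_0)}$ up to an exponentially small term. Uniformly in $t$,
\[
m_n\le(1+o(1))\frac{\pi r^4|f|^4}{8M^4}=(1+o(1))\frac{2\pi r^4R^8|f|^4}{n^4A^4}.
\]

\item \textit{Lower bound in terms of the field:}
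Fix $t$, and let $h_n$ attain $m_n(t)$. Its relative error tends to zero by Step 1. Undoing the normalization in \eqref{eq:bias} gives
\[
m_n\ge(1-o(1))\frac{\pi r^4|f|^4}{8|h_n(z_0)|^4}.
\]
It remains to prove that $\limsup|h_n(z_0)|/n\le A/(2R^2)$.

\item \textit{The strongest homogeneous field:}
From any subsequence we can extract another along which the measures with masses $\alpha_j/n$ at the points $\xi_j$ converge weakly. The limit has a real density $\phi$ with respect to normalized arc length, and $|\phi|\le A$. By \eqref{eq:dft},
\[
h_n/n\to R^{-2}\sum_{k\ge1}k\,\widehat\phi_k\,(z/R)^{k-1}
\]
locally uniformly in $B(0,R)$. Since $S\to0$ by \eqref{eq:bessel}, this limit is constant on $D_t$. Hence $\widehat\phi_k=0$ for $|k|\ge2$, and $\phi(\xi)=\widehat\phi_0+2\re(\widehat\phi_1\xi)$. The bound $|\phi|\le A$ forces $|\widehat\phi_1|\le A/2$, as required.\qedhere
\end{enumerate}
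\end{proof}

\begin{remark}[other devices and three dimensions]\label{rem:3d}
No arrangement of $n$ dipoles outside $\overline\Omega$ with $|\alpha_j|\le A$ improves the order $n^{-4}$, for a disc in the plane or a ball in space. This follows from an integral form of the obstruction in \cite{QFMCB05}. By \eqref{eq:earnshaw}, $|\bF|^2\le2|\bH|^2\di\bF$, and $|\bH|\le Cn$ on $D_t$. Let $\chi\ge0$ be the translate to $D_t$ of a fixed test function with integral one, and let $E=\|\bF-f\|_{\rL^2(D_t)}$. Then
\[
(|f|-CE)_+^2\le\int\chi|\bF|^2\le Cn^2\int(f-\bF)\cdot\nabla\chi\le Cn^2E,
\]
so $E\ge c\,n^{-2}$.
\end{remark}

\subsection{Problem 2: Unknown final time}

In the second problem of \cite{ANV1}, the center follows a $C^1$ curve $z_0(s)$, $0\le s\le s_F$, parametrized by arc length. The speed $\theta>0$ is a further control, and for $\beta>0$ the cost is
\[
\calF=\int_0^{s_F}\Big(\frac1{2\theta}\big\|\nabla|\bH|^2-\theta z_0'\big\|^2_{\rL^2(D_s)}+\frac\beta\theta+\frac\lambda2|d_s\balpha|^2+\frac\eta2|d_s\theta|^2\Big)ds .
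\]
As before, $D_s=B(z_0(s),r)$ has its closure in $\Omega$. Let $\calF_*(V)$ be the infimum of $\calF$ over the controls, over $\lambda,\eta>0$, and over the bounds on $\balpha$ and $\theta$.

\begin{theorem}[Problem 2: optimal cost]
We have
\[
\calF_*(V)=r\sqrt{2\pi\beta}\int_0^{s_F}\delta(V,D_s,z_0'(s))\,ds .
\]
As $n\to\infty$, $\calF_*(\Vr_n)=e^{-n\gamma_*/2+o(n)}$ and $\calF_*(\Vv_n)\asymp n^{3/4}(r/R)^{n/2}$, where $\gamma_*$ is the minimum of $\gamma(|z_0(s)|/R,r/R)$ along the curve.
\end{theorem}

\begin{proof}
Since $\delta$ does not depend on $|f|$, the infimum of the first two terms over $\balpha$ is $\pi r^2\theta\delta^2/2+\beta/\theta$. Its infimum over $\theta>0$ is $r\sqrt{2\pi\beta}\,\delta$. The formula follows from Lemma~\ref{lem:point}. The rates follow as in Theorem~\ref{thm:main}(i) and (ii), with $\delta$ in place of $\delta^2$.
\end{proof}

\section{Numerical examples}\label{s:num}

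The computations in \cite{ANV1} use $R=1.2$ and $r=0.2$. The table lists the limit of $-n^{-1}\log\delta^2$ for these data. The values for the radial ring are rounded evaluations of \eqref{eq:gamma}, and no proof depends on them.
\begin{center}
\begin{tabular}{l|cccc}
distance $|z_0|$ from the center & $0$ & $0.3$ & $0.6$ & $0.75$\\ \hline
$p$ & $0$ & $0.258$ & $0.519$ & $0.656$\\
$q$ & $0.167$ & $0.178$ & $0.225$ & $0.282$\\ \hline
radial ring & $1.792$ & $0.882$ & $0.443$ & $0.256$\\
crossed pairs & $0.896$ & $0.896$ & $0.896$ & $0.896$\\
variable directions & $1.792$ & $1.792$ & $1.792$ & $1.792$
\end{tabular}
\end{center}

In the first example of \cite{ANV1}, the disc starts at distance $0.75$ and reaches the center, so $\gamma_*<0.26$. For the same small cost, the radial ring needs asymptotically more than $3.4$ times as many dipoles as crossed pairs, and more than $6.8$ times as many as the ring with variable directions. By Theorem~\ref{thm:main}(iii), no device within the same circle exceeds the last rate, $\log6$. In the second example the center follows a semicircle of radius $0.6$, and crossed pairs need about half as many dipoles as the radial ring. Near the center the comparison is reversed.

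These ratios describe the limit of high accuracy with unrestricted intensities, and they are not error estimates for $n=8$. We have not determined the best exponent among all devices with fixed directions for a general trajectory. In three dimensions we have proved only the lower bound of Remark~\ref{rem:3d}.

\end{document}
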